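# The exact noise tolerance of powered confidence sequences for Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior-posterior ratio of a Gaussian process gives a confidence sequence that is valid under any working prior, provided that the likelihood is correct. When the noise is underestimated, Neiswanger and Ramdas proposed raising the ratio to a power $\beta<1$. We determine when this works. Let the true noise variance be $\rho>1$ times the working one, and let the prior be Matérn-$\nu$ in dimension $d$. Over all non-adaptive designs, coverage can be restored if $\rho<1+2\nu/d$, and the critical power is the positive solution of
$$1-\rho\beta=(1-\beta)^{1+2\nu/d}.$$
If $\rho>1+2\nu/d$, every power can fail with probability one, even with uniformly random queries. For the squared exponential kernel the critical power is $1/\rho$. With adaptive queries, neither kernel tolerates any $\rho>1$. The positive result rests on a sharp inequality for kernel matrices: on every design, the Matérn effective dimension is at most $d/(2\nu+d)+o(1)$ times the log-determinant.

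## 1 Introduction

Bayesian optimization relies on a Gaussian process (GP) to say where an unknown function $f^*$ may lie. Neiswanger and Ramdas (2021) showed how to do this without trusting the prior. Their prior-posterior ratio $R_t(f)$ is a martingale at $f=f^*$, so the sets $\{f:R_t(f)<1/\alpha\}$ contain $f^*$ at all times with probability at least $1-\alpha$.

The noise level must still be trusted. In their experiments coverage broke when the noise was underestimated, and returned when $R_t$ was replaced by $R_t^\beta$ with $\beta=0.75$. Their argument that $R_t^\beta$ is a supermartingale assumes a correct likelihood, so it does not explain this repair. Three questions arise:

- How much extra noise can a power absorb?
- Which power is needed?
- Does it matter how the queries are chosen?

Suppose the true variance is $\rho$ times the working one. The power $1/\rho$ turns each working likelihood ratio into the true one, so one might expect $\beta=1/\rho$ to work always. **We show that the tolerance is set by the smoothness of the prior, that it equals $1+2\nu/d$ for a Matérn-$\nu$ kernel over all non-adaptive designs, and that adaptive queries remove it.**

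| Queries | Noise ratio | Power | Probability of ever excluding $f^*$ |
|---|---|---|---|
| any non-adaptive design | $\rho<a$ | $\beta<\beta^*$ | $o(\alpha)$, uniformly in the design and $f^*$ |
| i.i.d. uniform | $\rho\le a$ | $\beta>\beta^*$ | $\alpha^{\beta^*/\beta+o(1)}\gg\alpha$ |
| i.i.d. uniform | $\rho>a$ | any | $1$ |
| a suitable adaptive rule | any $\rho>1$ | any | $1$ |

*Table 1: Summary of Propositions 1–3. Here $a=1+2\nu/d$ for the Matérn kernel and $a=\infty$ for the squared exponential kernel. The critical power $\beta^*$ is defined in (3), and limits are as $\alpha\to0$. The middle rows hold for every $f^*$ in the reproducing kernel Hilbert space (RKHS).*

**Outline.** Section 2 fixes notation. Section 3 proves the results in Table 1. Section 4 gives their practical consequences, and Section 5 covers related work and open questions. One spectral computation is deferred to the appendix.

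## 2 Mathematical background

**Gaussian processes.** Let $\mathcal X=[0,1]^d$. The working prior is $\mathrm{GP}(0,\kappa)$, where $\kappa(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$, and $\mathcal H$ is its RKHS. We treat two kernels, with any lengthscale $\ell$ and signal variance $\sigma^2$:

- the Matérn kernel, with $S(\omega)\propto(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$ and $\nu>0$, for which we set $a=1+2\nu/d$;
- the squared exponential (SE) kernel $\sigma^2e^{-|x-y|^2/2\ell^2}$, for which we set $a=\infty$ and $1/a=0$.

We choose units so that the working noise variance is one. The data are $Y_t=f^*(X_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\rho)$ and $\rho>1$. A design is *non-adaptive* if the sequence $(X_t)$ is independent of $(\epsilon_t)$. The working posterior has mean $\mu_t$, covariance $\kappa_t$ and standard deviation $\sigma_t$.

**Information gain and effective dimension.** With $K_t=[\kappa(X_i,X_j)]_{i,j\le t}$, put
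$$\Gamma_t(c)=\log\det(I+cK_t),\qquad \Gamma_t=\Gamma_t(1),\qquad D_t=\operatorname{tr}K_t(I+K_t)^{-1}=\Gamma_t'(1).$$
Thus $\Gamma_t$ is twice the information gain and $D_t$ is the effective dimension. The function $\Gamma_t(c)$ is concave in $c$ and nondecreasing in $t$.

**The prior-posterior ratio.** Let $\mathcal L_t$ be the working likelihood and $R_t(f)=\mathbb E_{g\sim \mathrm{GP}(0,\kappa)}[\mathcal L_t(g)/\mathcal L_t(f)]$. Write $R_t=R_t(f^*)$. Collecting the first $t$ responses and errors into vectors,
$$2\log R_t=|\epsilon|^2-Y^\top(I+K_t)^{-1}Y-\Gamma_t.\tag{1}$$
The *powered confidence sequence* is $\{f:R_t(f)^\beta<1/\alpha\}$. Its miscoverage probability is $T(\alpha^{-1/\beta})$, where
$$T(x)=\Pr(\exists t:R_t\ge x).$$
Intersecting with a function class that contains $f^*$ does not change this probability.

**Martingales.** Ville's inequality says that a nonnegative supermartingale $(Z_t)_{t\ge s}$ ever reaches $x$ with probability at most $\mathbb E Z_s/x$. We will apply it to powers of
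$$M_t=\mathbb E_{g\sim\mathrm{GP}(0,\rho\kappa)}\big[(\mathcal L_t(g)/\mathcal L_t(f^*))^{1/\rho}\big].$$
This is a mixture of true likelihood ratios, hence a martingale with $M_0=1$. The computation behind (1) gives the same formula for $2\log M_t$, with the first two terms divided by $\rho$. Therefore
$$R_t=M_t^{\rho}\,e^{(\rho-1)\Gamma_t/2}.\tag{2}$$

**The critical power.** On $(0,1)$, the function $h(b)=(1-(1-b)^a)/b$ decreases strictly from $a$ to $1$. Define
$$\beta^*=h^{-1}(\rho)\ \text{ if }\rho<a,\qquad \beta^*=0\ \text{ if }\rho\ge a.\tag{3}$$
For the SE kernel $\beta^*=1/\rho$, and for the Matérn kernel $\beta^*<1/\rho$. For $0<b<1/\rho$,
$$(1-b)-(1-\rho b)^{1/a}\quad\text{has the sign of}\quad b-\beta^*.\tag{4}$$

## 3 Deriving the critical power

For a fixed design and $f^*=0$, equation (1) gives $2\,\mathbb E\log R_t=\rho D_t-\Gamma_t$. Tolerance to noise must therefore come from a gap between $\Gamma_t$ and $D_t$. Concavity alone gives $\Gamma_t\ge D_t$ and $\Gamma_t(c)\ge c\,\Gamma_t$ for $c<1$, which leave no room for any $\rho>1$. We first improve these two inequalities, with no assumption on how the points are placed.

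### 3.1 Comparing the information gain at two noise levels

Fix $x_1,\dots,x_n\in\mathbb R^d$ and let $v(\omega)=(e^{i\omega\cdot x_j})_{j\le n}$. For integrable $S\ge0$, define
$$K[S]=\int S(\omega)\,v(\omega)v(\omega)^*\,d\omega,\qquad F(S)=\log\det(I+K[S]),\qquad S_L(\omega)=S(\omega/L).$$

**Lemma 1.** *Suppose that $S$ is even in each coordinate $\omega_j$ and nonincreasing in each $|\omega_j|$. Then $F(S_L)\le L^dF(S)$ for all $L\ge1$ and all points $x_1,\dots,x_n$.*

*Proof.* Stretching one coordinate preserves the hypothesis. So it suffices to show that stretching the first coordinate by $L$ multiplies $F$ by at most $L$.

*Slicing.* Write $\omega=(u,\omega')$, and let $z=(\omega',s)$ range over $\mathbb R^{d-1}\times(0,\infty)$. For integrable functions $l\le r$ of $z$, set
$$G(l,r)=\int\!\!\int_{l(z)}^{r(z)}v(u,\omega')v(u,\omega')^*\,du\,dz,\qquad \Phi(l,r)=\log\det(I+G(l,r)),$$
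and let $\Psi(w)=\Phi(-w,w)$. For almost every $z$, the set $\{u:S(u,\omega')>s\}$ is an interval $(-w(z),w(z))$, up to endpoints. The function $w$ is integrable and $F(S)=\Psi(w)$. Stretching replaces $w$ by $Lw$, so we must prove
$$\Psi(Lw)\le L\Psi(w).\tag{5}$$

We use two facts.

(A) If $0\preceq A\preceq B$ and $C\succeq0$, then adding $C$ increases $\log\det(I+A)$ at least as much as it increases $\log\det(I+B)$. Indeed, the first increase equals $\log\det(I+C^{1/2}(I+A)^{-1}C^{1/2})$.

(B) Let $\chi$ be the indicator of a set $E$ of finite measure, and suppose $l=r$ off $E$. Then $\Phi(l+\delta\chi,r+\delta\chi)=\Phi(l,r)$ for all real $\delta$. Indeed, the shift conjugates $G(l,r)$ by the diagonal unitary matrix with entries $e^{i\delta x_{j,1}}$.

*Widening adds less to wider intervals.* Let $0\le p\le q$ be integrable and vanish off $E$, and let $\delta>0$. Using (B) and (A) alternately,
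$$
\begin{aligned}
\Psi(p+\delta\chi)-\Psi(p)&=\Phi(-p,\,p+2\delta\chi)-\Phi(-p,p)\\
&\ge\Phi(-q,\,p+2\delta\chi)-\Phi(-q,p)\\
&=\Phi(-q-2\delta\chi,\,p)-\Phi(-q,p)\\
&\ge\Phi(-q-2\delta\chi,\,q)-\Phi(-q,q)\\
&=\Psi(q+\delta\chi)-\Psi(q).
\end{aligned}\tag{6}
$$
In particular, the continuous function $\delta\mapsto\Psi(p+\delta\chi)$ has nonincreasing increments on $[0,\infty)$, so it is concave.

*Summing over layers.* First let $w$ be simple. Write $w=\sum_{k=1}^m\delta_k\chi_k$, where $\delta_k>0$ and the $\chi_k$ are indicators of sets $E_1\subset\dots\subset E_m$ of finite measure. Let $w_k$ be the $k$th partial sum, with $w_0=0$. Since $w_{k-1}$ vanishes off $E_k$, inequality (6) and then concavity give
$$\Psi(Lw_k)-\Psi(Lw_{k-1})\le\Psi(w_{k-1}+L\delta_k\chi_k)-\Psi(w_{k-1})\le L\,[\Psi(w_k)-\Psi(w_{k-1})].$$
Summing over $k$ proves (5) for simple $w$. The general case follows because $\Psi$ is continuous in $L^1$. ∎

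At high frequencies, dilating a Matérn spectrum has the same effect as multiplying it by a constant. This turns Lemma 1 into a statement about noise levels.

**Lemma 2.** *Let $0<c<1$ and $0<\theta<c^{1/a}$. There is a constant $C=C(\kappa,d,c,\theta)$ such that, for all $t$ and all $X_1,\dots,X_t\in\mathcal X$,*
$$\Gamma_t(c)\ge\theta\,\Gamma_t-C.\tag{7}$$
*Consequently, for each $\delta>0$ there is a constant $C_\delta$, independent of $t$ and the design, such that*
$$D_t\le(1/a+\delta)\,\Gamma_t+C_\delta.\tag{8}$$

*Proof.* Put $L=\theta^{-1/d}>1$ and $K=K_t$. Lemma 1 gives $F(cS_L)\le\theta^{-1}\Gamma_t(c)$. So (7) follows once we show that $F(S)-F(cS_L)$ is bounded above, uniformly over designs.

*Matérn kernel.* We have $S_L\ge S$ everywhere, and $cS_L/S\to cL^{2\nu+d}=c\theta^{-a}>1$ at infinity. Hence $S\le cS_L+S\mathbf 1_U$ for some ball $U$. By monotonicity and concavity of $\log\det$,
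$$F(S)\le F(cS_L)+\int_U S(\omega)q(\omega)\,d\omega,\qquad q(\omega)=v(\omega)^*(I+cK)^{-1}v(\omega).$$
Choose a Schwartz function $\psi$ with $\int\psi(\xi)e^{i\xi\cdot x}d\xi=1$ for all $x\in\mathcal X$. Then $v(\omega)=\int\psi(\xi-\omega)v(\xi)\,d\xi$. By Cauchy–Schwarz, every vector $z$ satisfies
$$|z^*v(\omega)|^2\le B(\omega)\,z^*Kz,\qquad B(\omega)=\int\frac{|\psi(\xi-\omega)|^2}{S(\xi)}\,d\xi.$$
Taking $z=(I+cK)^{-1}v(\omega)$ gives $q^2\le Bq/c$, so $q\le B/c$. The function $B$ does not depend on the design, and it is bounded on $U$ because $1/S$ grows polynomially.

*SE kernel.* Expand $K=\sum_{k\ge0}P_k$, where
$$(P_k)_{ij}=\sigma^2e^{-(|X_i|^2+|X_j|^2)/2\ell^2}\,\frac{(X_i\cdot X_j)^k}{\ell^{2k}k!}.$$
Each $P_k$ is positive semidefinite. We have $K[S_L]=L^dWHW$, where $H=\sum_kL^{2k}P_k$ and $W=\operatorname{diag}(e^{-(L^2-1)|X_i|^2/2\ell^2})$. Since $\mathcal X$ is bounded, there is $\tau\in(0,1)$ with $cL^dW^2\succeq\tau I$ for all designs.

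Choose $m$ with $\tau L^{2m}\ge1$, and let $A=\sum_{k\le m}P_k$. Its rank is at most $\binom{m+d}{d}$. Then
$$
\begin{aligned}
F(cS_L)&=\log\det(I+cL^dH^{1/2}W^2H^{1/2})\ \ge\ \log\det(I+\tau H)\\
&\ge\log\det(I+(K-A)+\tau A)\ \ge\ F(S)-\tbinom{m+d}{d}\log(1/\tau).
\end{aligned}
$$
The last step applies $1+\tau u\ge\tau(1+u)$ to the nonzero eigenvalues of $(I+K-A)^{-1}A$. This proves (7).

Finally, concavity in $c$ gives $D_t\le(\Gamma_t-\Gamma_t(c))/(1-c)$. Since $(1-c^{1/a})/(1-c)\to1/a$ as $c\uparrow1$, (8) follows from (7). ∎

Lemma 2 should be compared with the general inequality $D_t\le\Gamma_t$ (Calandriello et al., 2019) and with Flynn (2025), who places $(\Gamma_t-\Gamma_t(c))/(1-c)$ between its two sides. Janz et al. (2026) find the growth rates of the maxima of $D_t$ and $\Gamma_t$ over designs, up to constants. Here both quantities are evaluated on the same arbitrary design, and Lemma 4 will show that the constants $c^{1/a}$ and $1/a$ are optimal.

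### 3.2 Constructing the time-uniform bound

**Lemma 3.** *Fix a deterministic design and any function $f^*$, and let $\mathbf f=(f^*(X_i))_{i\le t}$. For real $b<1/\rho$ and $c=1-\rho b$,*
$$2\log\mathbb E R_t^b=(1-b)\Gamma_t-\Gamma_t(c)-bc\,\mathbf f^\top(I+cK_t)^{-1}\mathbf f.$$

*Proof.* Diagonalize $K_t$. Consider an eigenvalue $u$, and let $\varphi$ and $\xi\sim\mathcal N(0,\rho)$ be the corresponding coordinates of $\mathbf f$ and $\epsilon$. Their contribution to (1) is
$$\frac{u\xi^2-2\varphi\xi-\varphi^2}{1+u}-\log(1+u).\tag{9}$$
These contributions are independent. For $\rho A<1$ we have $\mathbb Ee^{A\xi^2/2+m\xi}=(1-\rho A)^{-1/2}e^{\rho m^2/(2(1-\rho A))}$. Take $A=bu/(1+u)$ and $m=-b\varphi/(1+u)$, so that $1-\rho A=(1+cu)/(1+u)$. The resulting factor of $\mathbb ER_t^b$ is
$$(1+u)^{(1-b)/2}(1+cu)^{-1/2}\exp\Big(-\frac{bc\,\varphi^2}{2(1+cu)}\Big).$$
Multiplying over the eigenvalues gives the claim. ∎

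**Proposition 1.** *Let $1<\rho<a$ and $0<b<\beta^*$. There is a constant $C=C(\kappa,d,\rho,b)\ge1$ such that, for every non-adaptive design and every function $f^*:\mathcal X\to\mathbb R$,*
$$T(x)\le Cx^{-b}\qquad\text{for all }x>0.$$
*Thus every power $\beta<\beta^*$ is valid at all sufficiently small levels $\alpha$. At any given level, every $\beta\le b\log(1/\alpha)/\log(C/\alpha)$ is valid. The same holds for noise that only satisfies $\mathbb E[e^{\lambda\epsilon_t}\mid\epsilon_1,\dots,\epsilon_{t-1}]\le e^{\rho\lambda^2/2}$ for all $\lambda$.*

*Proof.* Condition on the design and let $c=1-\rho b\in(0,1)$. By (4), we can choose $\theta$ with $1-b<\theta<c^{1/a}$. Put $\eta=(\theta+b-1)/2>0$. Lemmas 3 and 2 give
$$\mathbb ER_t^b\le\exp\big(\tfrac12[(1-b)\Gamma_t-\Gamma_t(c)]\big)\le C'e^{-\eta\Gamma_t}.\tag{10}$$

Split time into the epochs $\{t:k\le\Gamma_t<k+1\}$ for $k=0,1,\dots$. These are deterministic intervals. Let $t_k$ be the first time in a nonempty epoch. Since $\rho b<1$, the process
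$$Z_t=M_t^{\rho b}\,e^{b(\rho-1)\Gamma_{t_k}/2},\qquad t\ge t_k,$$
is a nonnegative supermartingale. By (2), $Z_{t_k}=R_{t_k}^b$, and $R_t^b\le\sqrt e\,Z_t$ throughout the epoch. Ville's inequality and a union bound yield
$$T(x)\le\sqrt e\,x^{-b}\sum_k\mathbb ER_{t_k}^b\le\frac{\sqrt e\,C'}{1-e^{-\eta}}\,x^{-b}.\tag{11}$$
The coverage statements follow by taking $x=\alpha^{-1/\beta}$, with $b\in(\beta,\beta^*)$ for the first one.

For sub-Gaussian noise, $M_t$ is a supermartingale, so only (10) needs checking. By (1), $R_t^b$ is a constant times $\exp(\frac12\epsilon^\top A\epsilon+m^\top\epsilon)$, with deterministic $A\succeq0$ and $m$. As in Hsu et al. (2012), write this as $\mathbb E_\zeta\exp((A^{1/2}\zeta+m)^\top\epsilon)$ with $\zeta$ standard normal. For each $\zeta$, the expectation over $\epsilon$ is at most its Gaussian value. Hence (10) still holds. ∎

### 3.3 Showing that uniform queries are the worst case

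The next lemma follows from classical eigenvalue asymptotics and is proved in Appendix A.

**Lemma 4.** *For the Matérn kernel and i.i.d. uniform queries, there is $B\in(0,\infty)$ such that $t^{-1/a}\Gamma_t(c)\to Bc^{1/a}$ in probability for every $c>0$.*

In particular $\Gamma_t(c)/\Gamma_t\to c^{1/a}$, and concavity in $c$ gives $D_t/\Gamma_t\to1/a$. So uniform queries attain the constants in Lemma 2.

**Proposition 2.** *Let the queries be i.i.d. uniform on $\mathcal X$ and independent of the Gaussian noise, and let $f^*\in\mathcal H$.*

1. *For every $\rho>1$, $T(x)=x^{-\beta^*+o(1)}$ as $x\to\infty$. Hence every power $\beta>\beta^*$ is invalid at all sufficiently small levels.*
2. *If $\rho>a$, then $\sup_tR_t=\infty$ almost surely. Hence the miscoverage probability is one for every $\alpha$ and $\beta$.*

*Proof.* The upper bound in part 1 is Proposition 1, or is trivial if $\beta^*=0$. We prove the lower bound, writing $X$ for the design.

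*Matérn kernel.* Put $N=t^{1/a}$. Since $\mathbf f\mathbf f^\top\preceq\|f^*\|_{\mathcal H}^2K_t$, we have $\mathbf f^\top(I+cK_t)^{-1}\mathbf f\le\|f^*\|_{\mathcal H}^2/c$. By Lemmas 3 and 4, for every real $b<1/\rho$,
$$\Lambda_t(b):=\frac1N\log\mathbb E[R_t^b\mid X]\ \longrightarrow\ \Lambda(b):=\frac B2\big[1-b-(1-\rho b)^{1/a}\big]$$
in probability. The limit is smooth and convex, with $\Lambda(0)=0$.

Fix $b\in[0,1/\rho)$ and $\delta>0$, and let $y=\Lambda'(b)$. Let $\tilde P$ be the conditional law given $X$, reweighted in proportion to $R_t^b$. For small $s>0$, Markov's inequality gives
$$\tilde P\big(\pm(\log R_t-yN)\ge\delta N\big)\le\exp\big(N[\Lambda_t(b\pm s)-\Lambda_t(b)\mp sy-s\delta]\big).$$
If $s$ is small enough, both square brackets converge in probability to negative limits. So the event $E_t=\{|\log R_t-yN|<\delta N\}$ satisfies $\tilde P(E_t)\to1$ in probability.

With $b=0$, this says that $\log R_t/N\to\Lambda'(0)=\frac B2(\rho/a-1)$ in probability. Part 2 follows.

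Now take $b\in(\beta^*,1/\rho)$. Then $\Lambda(b)>0$ by (4), and so $y>0$ by convexity. Let $\delta<y$. With probability tending to one over $X$,
$$\Pr(E_t\mid X)=e^{N\Lambda_t(b)}\,\tilde{\mathbb E}[R_t^{-b}\mathbf 1_{E_t}]\ge\tfrac12e^{-b(y+\delta)N}.$$
Hence $T(e^{(y-\delta)N})\ge\frac14e^{-b(y+\delta)N}$ for large $t$. Given $x$, take the least $t$ with $(y-\delta)t^{1/a}\ge\log x$. This gives
$$\liminf_{x\to\infty}\frac{\log T(x)}{\log x}\ge-b\,\frac{y+\delta}{y-\delta}.$$
Let $\delta\downarrow0$, and then $b\downarrow\beta^*$.

*SE kernel.* The top eigenvalue $u$ of $K_t$ is at least $t\min_{\mathcal X^2}\kappa>0$. Given $b>1/\rho$, fix $t$ so large that $(1+1/u)/\rho<b$ for every design. Given $X$, the term (9) for this eigenvalue is independent of the others. The Gaussian tail therefore gives $\Pr(R_t\ge x\mid X)\ge x^{-(1+1/u)/\rho+o(1)}$ for each $X$. By Fatou's lemma, $x^bT(x)\to\infty$. ∎

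### 3.4 Breaking coverage with adaptive queries

The original guarantee holds for every acquisition rule. No power preserves this. The damaging rule queries points where the posterior mean is already correct. For $f^*=0$, these are simply zero crossings of $\mu_t$.

**Proposition 3.** *Let $\rho>1$, and consider either kernel in any dimension.*

1. *For every continuous $f^*$ there is a deterministic acquisition rule, which may be started after any finite history, under which*
$$\log R_t/\Gamma_t\to(\rho-1)/2\quad\text{and}\quad R_t\to\infty\qquad\text{almost surely.}$$
2. *There is a single rule under which $\sup_tR_t(f^*)=\infty$ almost surely for every $f^*$ in a dense $G_\delta$ subset of $C(\mathcal X)$.*

*Proof.* Fix distinct points $x_+,x_-\in\mathcal X$ and write $e_t=\mu_t-f^*$. The rule runs rounds $k=1,2,\dots$, each with two phases.

- *Probing.* Query the pair $x_+,x_-$ repeatedly until $e_t(x_+)\ge k\sigma_t(x_+)$ and $e_t(x_-)\le-k\sigma_t(x_-)$.
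- *Tracking.* While $e_{t-1}(x_+)>0>e_{t-1}(x_-)$, let $X_t$ be the first zero of $e_{t-1}$ on the segment from $x_+$ to $x_-$. When this sign condition fails, start the next round.

*Every probing phase ends.* At its start, let $\Sigma\succ0$ and $e$ be the posterior covariance matrix and the error vector at $(x_+,x_-)$. After $r$ pairs, the error vector is
$$(\Sigma^{-1}+rI)^{-1}(\Sigma^{-1}e+W_r),$$
where $W_r$ is a planar Gaussian random walk. Both standard deviations are then at most $r^{-1/2}$. The probability that $W_r/\sqrt r$ lies within distance one of $(k+2,-k-2)$ is a positive constant. By the Hewitt–Savage law, this happens infinitely often almost surely. For large such $r$, the stopping condition holds.

*Some tracking phase never ends.* Let $s_t=\sigma_{t-1}^2(X_t)$. During tracking $Y_t-\mu_{t-1}(X_t)=\epsilon_t$, so
$$e_t(x)-e_{t-1}(x)=\frac{\kappa_{t-1}(x,X_t)}{1+s_t}\,\epsilon_t.$$
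This is a martingale increment with conditional variance at most $\rho(\sigma_{t-1}^2(x)-\sigma_t^2(x))$. If the phase starts at time $\tau$, these variances sum to at most $\rho\sigma_\tau^2(x)$. By Doob's inequality at $x_+$ and $x_-$, the $k$th tracking phase ends with conditional probability at most $2\rho/k^2$. Letting $k\to\infty$, the probability that all phases end is zero.

*The ratio diverges.* For any queries in $\mathcal X$ we have $s_t\to0$. To see this, partition $\mathcal X$ into finitely many cells on which the prior satisfies $\mathbb E(g(x)-g(y))^2\le\delta$. If the cell of $X_t$ has had $m$ earlier queries, averaging their responses shows that $s_t\le\delta+1/m$. For each $m$, this applies to all but finitely many $t$. Also,
$$\sum_{i\le t}\log(1+s_i)=\Gamma_t\ge\log(1+\operatorname{tr}K_t)\to\infty.$$
So the predictable weights $w_i=s_i/(1+s_i)$ satisfy $\sum_{i\le t}w_i\sim\Gamma_t$.

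Factoring the marginal likelihood into predictive densities gives, at every tracking step,
$$2\log\frac{R_t}{R_{t-1}}=\epsilon_t^2-\frac{\epsilon_t^2}{1+s_t}-\log(1+s_t)=w_t\epsilon_t^2-\log(1+s_t).$$
The martingale $\sum_{i\le t}w_i(\epsilon_i^2-\rho)$ has predictable variation at most $2\rho^2\sum_{i\le t}w_i$. By the martingale strong law it is $o(\Gamma_t)$ almost surely. All but finitely many steps are tracking steps, so $2\log R_t=(\rho-1+o(1))\Gamma_t$. This proves part 1.

*A single rule.* Let $(g_k)$ be dense in $C(\mathcal X)$, and let $n_0=0$. During $(n_{k-1},n_k]$, run the rule for $g_k$. By part 1, we can choose a deterministic $n_k$ so large that
$$\pi_k(f):=\Pr\nolimits_{f}\big(R_{n_k}(f)>k\big)$$
exceeds $1-1/k$ at $f=g_k$. For a fixed response vector, both its density and $R_{n_k}(f)$ are continuous in $f$. By Fatou's lemma $\pi_k$ is lower semicontinuous, so $U_k=\{\pi_k>1-1/k\}$ is an open neighbourhood of $g_k$. By Baire's theorem, $\bigcap_m\bigcup_{k\ge m}U_k$ is a dense $G_\delta$. Each of its elements lies in infinitely many $U_k$, and so has $\sup_tR_t=\infty$ almost surely. ∎

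## 4 Practical considerations

**Choosing the power.** Neither $a$ nor $\beta^*$ depends on the lengthscale or the signal variance. Under non-adaptive designs and at small levels, a power $\beta$ is valid for $\rho<h(\beta)$ and can fail for $\rho>h(\beta)$.

| Working prior | Noise threshold over all powers | Noise threshold for $\beta=0.75$ |
|---|---|---|
| SE, any $d$ | $\infty$ | $4/3$ |
| Matérn-5/2, $d=1$ | $6$ | $1365/1024$ |
| Matérn-5/2, $d=5$ | $2$ | $5/4$ |
| Matérn-5/2, $d=10$ | $3/2$ | $7/6$ |

When $a=2$, the critical power is simply $2-\rho$. We have not optimized the constant in Proposition 1. For a given finite design, the first inequalities in (10) and (11) give a computable one.

The plots of Neiswanger and Ramdas use a regularized ratio with a belief parameter $\gamma>0$. Our results concern the unregularized ratio, for which their coverage theorem is stated.

**The repair for adaptive queries.** By (2) and Ville's inequality, the sets
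$$\big\{f:R_t(f)<\alpha^{-\rho}e^{(\rho-1)\Gamma_t/2}\big\}$$
are valid under every acquisition rule. They are the original construction with noise variance $\rho$ and kernel $\rho\kappa$. The power $1/\rho$ supplies the factor $\alpha^{-\rho}$ but omits the second factor. Proposition 3 shows that the coefficient $(\rho-1)/2$ in that factor cannot be lowered.

**Self-normalized bounds.** For unit-variance Gaussian noise $\xi$, the bound of Abbasi-Yadkori (2013) states that, with probability $1-\alpha$ and for all $t$,
$$\xi^\top K_t(I+K_t)^{-1}\xi\le\Gamma_t+2\log(1/\alpha).$$
Take $f^*=0$ and $\epsilon=\sqrt\rho\,\xi$ in our results, and allow the additive term to depend on $\alpha$ and the kernel. For a Matérn kernel, the infimum of valid coefficients of $\Gamma_t$ is then $d/(2\nu+d)$ over non-adaptive designs, and $1$ over adaptive ones.

## 5 Discussion

Powers of likelihoods are a standard response to misspecification (Royall and Tsou, 2003; Grünwald, 2012). Kirschner et al. (2025) develop tempered confidence sequences within a general theory of likelihood mixing, and Durand et al. (2018) estimate an unknown variance online. We know of no earlier determination of the noise that a power of the GP mixture can absorb. The epochs in Proposition 1 are the usual stitching device (Howard et al., 2021), and the reweighting in Proposition 2 is the usual large-deviations lower bound.

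Lemma 1 combines submodularity with translation invariance, here in frequency space. Kay and Kay (1998) used these two properties to show that mean entropy decreases along growing boxes. Baumgartner (2001) extended this to octagons and conjectured it for dilations of convex sets. Lemma 1 is a weighted statement of that kind for log-determinants, under coordinate symmetry. The form of Lemma 2 was suggested by the monotonicity theorem of Stubbe (2010) for Schrödinger operators.

Finite-dimensional examples in which feedback inflates a self-normalized error appear in Lai and Wei (1982) and Whitehouse et al. (2023), and Proposition 3 uses the same kind of feedback. Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds of the order of the information gain for confidence intervals, using specially constructed kernels. Proposition 3 concerns the whole confidence set, and obtains the exact leading constant for the standard kernels.

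Three questions remain open.

- **The boundary cases.** We do not decide whether $\beta=\beta^*$ is valid at small levels, or whether some power works at a fixed level when $\rho=a$.
- **Common acquisition functions.** The rules in Proposition 3 are built to cause failure. What is the tolerance under GP-LCB, or with a bounded number of adaptive batches?
- **Rough functions.** The last term in Lemma 3 shows that a function which fits the prior badly lowers the moments of $R_t$ of order $b\in(0,1/\rho)$. How much tolerance is gained for a given $f^*\notin\mathcal H$?

## Appendix A: Proof of Lemma 4

By Mercer's theorem, $\kappa(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$ uniformly on $\mathcal X^2$, with $\lambda_1\ge\lambda_2\ge\cdots$ and the $\phi_j$ continuous and orthonormal in $L^2(\mathcal X)$. We use the theorem of Widom (1963) in the following form: for the Matérn kernel on the cube, $\lambda_j\sim Aj^{-a}$ for some $A\in(0,\infty)$. By dominated convergence,
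$$t^{-1/a}\sum_j\log(1+ct\lambda_j)\to\int_0^\infty\log(1+cAu^{-a})\,du=Bc^{1/a},\tag{12}$$
where $B$ is the value of the integral at $c=1$.

For an integer $J$, let $\phi=(\phi_1,\dots,\phi_J)^\top$, $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$ and $G=t^{-1}\sum_{i\le t}\phi(X_i)\phi(X_i)^\top$. Then $\mathbb EG=I$, and
$$\log\det(I+ct\,\Delta^{1/2}G\Delta^{1/2})\ \uparrow\ \Gamma_t(c)\qquad\text{as }J\to\infty.$$

*Upper bound.* As in Seeger et al. (2008), Jensen's inequality and monotone convergence give $\mathbb E\Gamma_t(c)\le\sum_j\log(1+ct\lambda_j)$.

*Lower bound.* Fix $M>0$ and $\delta\in(0,1)$, and take $J=\lceil Mt^{1/a}\rceil$, so that $1/\lambda_J=O(t)$. For any fixed $m$,
$$\sup_x|\phi(x)|^2\le\sup_x\sum_{j\le m}\phi_j(x)^2+\frac1{\lambda_J}\sup_x\sum_{j>m}\lambda_j\phi_j(x)^2.$$
The last supremum tends to zero as $m\to\infty$, so $\sup_x|\phi(x)|^2=o(t)$. Therefore
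$$\mathbb E\|G-I\|_F^2\le\frac1t\,\mathbb E|\phi(X_1)|^4\le\frac Jt\sup_x|\phi(x)|^2=o(J).$$
Let $r$ be the number of eigenvalues of $G$ below $1-\delta$. Since $r\le\|G-I\|_F^2/\delta^2$, we have $r/J\to0$ in probability.

Adding a projection of rank $r$ to $G$ makes it at least $(1-\delta)I$. By Weyl's inequalities, the $j$th largest eigenvalue of $\Delta^{1/2}G\Delta^{1/2}$ is at least $(1-\delta)\lambda_{j+r}$ for $j\le J-r$. Hence
$$t^{-1/a}\Gamma_t(c)\ge t^{-1/a}\sum_{r<j\le J}\log\big(1+c(1-\delta)t\lambda_j\big)\to\int_0^M\log\big(1+c(1-\delta)Au^{-a}\big)\,du$$
in probability.

Put $Z_t=t^{-1/a}\Gamma_t(c)\ge0$ and $z=Bc^{1/a}$. Letting $M\to\infty$ and $\delta\to0$ shows that $\mathbb E(z-Z_t)_+\to0$. The upper bound and (12) give $\limsup_t\mathbb EZ_t\le z$. Therefore $\mathbb E|Z_t-z|=\mathbb E(Z_t-z)+2\,\mathbb E(z-Z_t)_+\to0$. ∎
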